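# A Short Proof of Posterior Consistency of the Factor Dimensionality, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohn and Kim (2022) state that a spike and slab Indian buffet process prior consistently recovers the number of factors in a high-dimensional sparse factor model. We give a short proof based on one variance ratio test and Le Cam's inequality. It uses no contraction rate for the covariance matrix, no sieve and no covering argument. The published statement needs a correction: the true factor dimensionality $k_{0n}$ and the column sparsity $s_n$ must satisfy $k_{0n}^2\lesssim s_n$. We prove the statement throughout this range and show by a counterexample that the range cannot be enlarged. With a modified hyperparameter and a matching eigengap, the same proof needs no relation between $k_{0n}$ and $s_n$.

**Keywords:** factor dimensionality, factor model, Indian buffet process, Le Cam's inequality, posterior consistency.

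## 1 Introduction

A factor model attributes the correlations among many observed variables to a few latent ones. In its Gaussian form, the observations $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^p$ are independent with

$$\mathbf Y_i\sim\mathsf N(\mathbf 0,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=\mathbf B\mathbf B^\top+\sigma^2\mathbf I. \tag{1.1}$$

The number $\mathsf K^+(\mathbf B)$ of nonzero columns of the loading matrix $\mathbf B$ is the *factor dimensionality*. It can be estimated by an information criterion (Bai and Ng, 2002) or from sample eigenvalues (Onatski, 2010). We ask whether a posterior distribution recovers it when $p>n$ and $\mathbf B$ is sparse.

Pati et al. (2014) obtained posterior contraction rates for $\boldsymbol\Sigma$ in this setting. Rockova and George (2016) bounded the posterior factor dimensionality from above under an Indian buffet process (IBP) prior. Gao and Zhou (2015) proved rank consistency for a prior with orthogonal columns. More recently, Ohn et al. (2024) constructed a prior that adapts to unknown row sparsity, and Bhattacharya and Bhattacharya (2026) studied covariance contraction and underfitting for a Dirichlet process prior.

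The closest work is Ohn and Kim (2022), whose Theorem 3.2 asserts consistency of $\mathsf K^+(\mathbf B)$ under a spike and slab IBP prior. They exclude overestimation by comparing a prior tail probability with the prior mass near the truth, and we keep this idea. To exclude underestimation, they compare the eigengap with a contraction rate for the whole matrix $\boldsymbol\Sigma$ in spectral norm. That rate rests on a bound for the row support of $\mathbf B$ and on the tests of Gao and Zhou (2015). This description follows their article; we have not examined its supplement.

Our first contribution is to remove the contraction step. If $\mathbf B$ has too few columns, it annihilates some direction in the true factor space. That direction has the smallest possible variance under $\boldsymbol\Sigma$, whereas under the truth its variance exceeds that of a pure noise direction. Comparing two sample variances detects this, whatever the support of $\mathbf B$, the size of its entries or the value of $\sigma^2$. Le Cam's inequality then turns the test into a posterior bound. The whole proof consists of four short lemmas, and it imports only Pinsker's inequality and a chi-square tail bound.

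Our second contribution concerns the statement. **As printed, with no relation between $k_{0n}$ and $s_n$, Theorem 3.2 of Ohn and Kim (2022) is false.** We give a sequence that satisfies all of its assumptions and along which the posterior probability of the true dimensionality tends to zero. We therefore prove it under the additional condition $k_{0n}^2\lesssim s_n$, which the counterexample shows to be of optimal order.

Section 2 gives the assumptions and two estimates for the prior. Section 3 presents the consistency theorem and the counterexample, and Section 4 concludes. The consistency proof is in Appendices A.1 and A.2. The counterexample is verified separately in Appendix A.3.

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$. The spectral, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$, and $\|\cdot\|_0$ counts nonzero entries. The $k$-th largest eigenvalue is $\lambda_k(\cdot)$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$. Loading matrices are padded with zeros when needed.

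The law of the sample $\mathbf Y_{1:n}$ under (1.1) is $\mathbb P_{\boldsymbol\Sigma}$, with expectation $\mathbb E_{\boldsymbol\Sigma}$. We set $\mathbf S=n^{-1}\sum_i\mathbf Y_i\mathbf Y_i^\top$.

## 2 Assumptions and prior distribution

### 2.1 Assumptions

Let $\mathcal B(p,k,s)$ consist of the $p\times k$ matrices with at most $s$ nonzero entries in each column. For a fixed $c_0>0$, define

$$\mathcal C^\star(p,k,s,c,\zeta)=\big\{\boldsymbol\Sigma=\mathbf B\mathbf B^\top+\sigma^2\mathbf I:\ \mathbf B\in\mathcal B(p,k,s),\ \sigma^2>c_0,\ \|\boldsymbol\Sigma\|\le c,\ \lambda_k(\mathbf B\mathbf B^\top)>\zeta\big\}.$$

The true covariance matrix $\boldsymbol\Sigma_0=\mathbf B_0\mathbf B_0^\top+\sigma_0^2\mathbf I$ lies in $\mathcal C^\star_{0n}=\mathcal C^\star(p_n,k_{0n},s_n,c_n,\zeta_n)$, where $\zeta_n>0$. We usually abbreviate these five parameters to $p,k,s,c,\zeta$. The assumptions of Ohn and Kim (2022) are:

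- **(A1)** $p>n$.
- **(A2)** $c^2s^2k\log p/n\to0$.
- **(A3)** $1\le k<p/2$.
- **(A4)** $c\lesssim s$.
- **(A5)** $\zeta>C_0c\sqrt{s^2k\log p/n}$ for a sufficiently large constant $C_0$.

We assume (A1)–(A4) throughout. Since $c>c_0$, they give $s\le p$ and $c\lesssim p$ for large $n$.

### 2.2 Prior and its properties

Fix $\delta,a,b>0$, and let $0<\alpha=\alpha_n\le1$ and $\kappa=p^{1+\delta}$. Under the prior $\Pi$, the noise variance has the inverse gamma distribution $\mathsf{IG}(a,b)$. Independently, the $p\times\infty$ matrix $\mathbf B=(\beta_{jh})$ has the distribution $\mathsf{SSIBP}_p(\alpha,\kappa)$ defined in (2.3)–(2.5) of Ohn and Kim (2022):

$$\beta_{jh}\mid\xi_{jh}\overset{\text{ind}}\sim(1-\xi_{jh})\delta_0+\xi_{jh}\mathsf{Laplace}(1),\qquad \xi_{jh}\mid\theta_h\overset{\text{ind}}\sim\mathsf{Bernoulli}(\theta_h),$$

$$\theta_h=\nu_1\cdots\nu_h,\qquad \nu_h\overset{\text{iid}}\sim\mathsf{Beta}(\alpha,\kappa+1).$$

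Unless stated otherwise, constants depend only on $\delta,a,b,c_0$ and the constant in (A4). All lemmas hold for $n$ beyond a threshold that does not depend on $\alpha$ or $\boldsymbol\Sigma_0$. In particular, we may assume $\kappa\ge2p$.

**Prior tail of the factor dimensionality**

Each column costs at least a factor $\alpha$.

**Lemma 2.1.** $\Pi(\mathsf K^+(\mathbf B)>k)\le\alpha^{k+1}$.

**Prior mass near the true covariance matrix**

Define

$$U=\{(\mathbf B,\sigma^2):\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_{\mathrm F}\le c_0/p\},\qquad W(\mathbf B)=\sum_h h\,\|\boldsymbol\beta_h\|_0,$$

where $\boldsymbol\beta_h$ is the $h$-th column of $\mathbf B$. The weight $h$ appears because $\theta_h$ is a product of $h$ small variables.

**Lemma 2.2.** *There is a constant $C_1>0$ such that, if $\boldsymbol\Sigma_0=\mathbf B_*\mathbf B_*^\top+\sigma_0^2\mathbf I$ with $\mathbf B_*\in\mathcal B(p,r,s)$ and $1\le r\le p$, then*

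$$\Pi(U)\ge\alpha^r(4\kappa)^{-W(\mathbf B_*)}p^{-C_1sr}.$$

For consistency we only need the case $\mathbf B_*=\mathbf B_0$.

## 3 Asymptotic properties of the posterior distribution

### 3.1 Posterior consistency of the factor dimensionality

We first state the result for a general hyperparameter $\alpha$.

**Theorem 3.1.** *Assume (A1)–(A4). There is a constant $A_0$ such that, if*

$$\log(1/\alpha)\ge A_0\,sk^2\log p\qquad\text{and}\qquad\zeta\ge20\,c\sqrt{\frac{k\log(1/\alpha)}n}, \tag{3.1}$$

*then*

$$\sup_{\boldsymbol\Sigma_0\in\mathcal C^\star_{0n}}\mathbb E_{\boldsymbol\Sigma_0}\big[\Pi(\mathsf K^+(\mathbf B)\ne k\mid\mathbf Y_{1:n})\big]\to0. \tag{3.2}$$

Substituting $\alpha=p^{-As^2}$ in (3.1) gives the corrected form of Theorem 3.2 of Ohn and Kim (2022). The prior, parameter class, eigengap rate and conclusion are unchanged.

**Corollary 3.2.** *Assume (A1)–(A5) and $k_{0n}^2\lesssim s_n$. Let $\mathbf B\sim\mathsf{SSIBP}_p(p^{-As^2},p^{1+\delta})$ and $\sigma^2\sim\mathsf{IG}(a,b)$. Then (3.2) holds whenever $A\ge A_0\sup_n(k_{0n}^2/s_n)$ and $C_0\ge20\sqrt A$.*

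**Remark 1.** If $k\le\bar K$ is bounded, (3.1) also holds for $\alpha=p^{-As}$ with $A\ge A_0\bar K^2$ and $\zeta\ge20c\sqrt{A\bar Ks\log p/n}$. This recovers their sharper consistency result (3.12) for bounded dimensionality.

Two further lemmas are needed. The first is a form of Le Cam's inequality (Le Cam, 1986; Kleijn, 2021), which we prove for completeness.

**Lemma 3.3.** *For every measurable parameter set $F$ and every data event $G$,*

$$\mathbb E_{\boldsymbol\Sigma_0}[\Pi(F\mid\mathbf Y_{1:n})]\le\frac1{\sqrt p}+\mathbb P_{\boldsymbol\Sigma_0}(G^c)+\frac1{\Pi(U)}\int_F\mathbb P_{\boldsymbol\Sigma}(G)\,\mathrm d\Pi.$$

The second replaces the contraction theorem. It tests the truth against all models with too few factors at once.

**Lemma 3.4.** *Let $\tau=\zeta/(4c)$. For each $\boldsymbol\Sigma_0\in\mathcal C^\star_{0n}$ there is a data event $G$ such that*

$$\mathbb P_{\boldsymbol\Sigma_0}(G^c)\le\frac{6k^2}{n\tau^2},\qquad\sup_{\mathsf K^+(\mathbf B)<k,\ \sigma^2>0}\mathbb P_{\boldsymbol\Sigma}(G)\le4\mathrm e^{-n\tau^2/8}.$$

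### 3.2 Inconsistency for larger factor dimensionality

A positive semidefinite matrix of rank $k$ can have a factorization with $k+1$ columns that is sparser than every factorization with $k$ columns. In our example, the sparser factorization gains order $sk^2\log p$ in log prior mass, while its extra column costs order $As^2\log p$. The likelihood cannot distinguish the factorizations.

**Theorem 3.5.** *There is a constant $k_*$, depending only on $\delta,a,b,c_0$, with the following property. Fix integers $s\ge3$ and $k\ge k_*$ with $k+1$ prime, and let $p=n+1$ and $c=c_0+2$. Then there are a fixed $\zeta\in(0,1)$ and, for large $n$, matrices $\boldsymbol\Sigma_{0n}\in\mathcal C^\star(p,k,s,c,\zeta)$ such that, with $\alpha=p^{-As^2}$,*

$$\sup_{0<A\le k^2/(100s)}\mathbb E_{\boldsymbol\Sigma_{0n}}\big[\Pi(\mathsf K^+(\mathbf B)=k\mid\mathbf Y_{1:n})\big]\to0. \tag{3.3}$$

Letting $k^2/s$ grow slowly defeats every constant $A$ simultaneously.

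**Corollary 3.6.** *Take any sequence of pairs $(s^{(j)},k^{(j)})$ as in Theorem 3.5 with $(k^{(j)})^2/s^{(j)}\to\infty$. There are classes $\mathcal C^\star_{0n}$, with $(s_n,k_{0n})$ drawn from these pairs, and matrices $\boldsymbol\Sigma_{0n}\in\mathcal C^\star_{0n}$ such that:*

1. *(A1)–(A4) hold, and (A5) holds eventually for every $C_0$;*
2. *for every fixed $A>0$, the choice $\alpha_n=p_n^{-As_n^2}$ gives $\mathbb E_{\boldsymbol\Sigma_{0n}}[\Pi(\mathsf K^+(\mathbf B)=k_{0n}\mid\mathbf Y_{1:n})]\to0$.*

By Bertrand's postulate, the condition $k^2\lesssim s$ in Corollary 3.2 therefore cannot be replaced by $k\le g(s)$ for any $g$ with $g(s)/\sqrt s$ unbounded. For example, $k\le s$ is not enough.

The counterexample uses the following upper bound, which shows that the weight $W$ in Lemma 2.2 is unavoidable.

**Lemma 3.7.** *Let $T\subset[p]\times\mathbb N$ have $N\ge1$ elements and largest column index $r$. Then*

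$$\Pi\big(\xi_{jh}=1\text{ for all }(j,h)\in T\big)\le\alpha^r(N/\kappa)^{\sum_{(j,h)\in T}h}.$$

**Remark 2.** This also identifies an estimate that fails in the published argument. Let $\mathbf B_0$ have $k$ disjointly supported columns, each with $s$ entries equal to one and the rest zero. Since $sk\le p$, Lemma 3.7 gives

$$\Pi(\|\mathbf B-\mathbf B_0\|_{\mathrm F}\le1/2)\le\alpha^kp^{-\delta sk(k+1)/2}.$$

For $k\to\infty$, this contradicts the lower bound $\alpha^kp^{-Csk}$ in Lemma 2.3 of Ohn and Kim (2022).

## 4 Concluding remarks

Posterior consistency of the factor dimensionality can be proved without estimating the covariance matrix. The prior enters our proof only through Lemmas 2.1 and 2.2, so the argument applies to other priors with comparable bounds. We have neither used nor reproved the covariance contraction results of Ohn and Kim (2022).

The counterexample arises because $\mathsf K^+(\mathbf B)$ counts columns, and this count can exceed the rank of $\mathbf B$. It would be interesting to know whether a thresholded rank of $\mathbf B\mathbf B^\top$ is consistent under (A1)–(A5) alone.

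## Appendix A: Proofs

We use two standard facts. Pinsker's inequality states that $|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\mathrm{KL}(P,Q)/2}$ for $0\le f\le1$. The chi-square tail bound (Wainwright, 2019, Example 2.11) gives, for a fixed $\mathbf v\ne\mathbf 0$ and $0<\tau<1$,

$$\mathbb P_{\boldsymbol\Sigma}\left(\Big|\frac{\mathbf v^\top\mathbf S\mathbf v}{\mathbf v^\top\boldsymbol\Sigma\mathbf v}-1\Big|\ge\tau\right)\le2\mathrm e^{-n\tau^2/8}. \tag{A.1}$$

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** If $\mathsf K^+(\mathbf B)>k$, then $\xi_{jh}=1$ for some $j$ and some $h>k$. Since $\mathbb E\nu_h\le\alpha/\kappa\le1/2$, this has probability at most

$$p\sum_{h>k}(\alpha/\kappa)^h\le2p(\alpha/\kappa)^{k+1}\le\alpha^{k+1}.\qquad\square$$

**Proof of Lemma 2.2.** Let $T$ be the support of $\mathbf B_*$, so $|T|\le sr$. We impose three conditions in turn.

*The variables $\nu_h$.* Require $\nu_1,\dots,\nu_r\in[1/(4\kappa),1/(2\kappa)]$. On this interval $x^{\alpha-1}(1-x)^\kappa\ge1/2$, while $\int_0^1x^{\alpha-1}(1-x)^\kappa\,\mathrm dx\le1/\alpha$. The probability is therefore at least $(\alpha/(8\kappa))^r$.

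*The support.* Given such $\nu_1,\dots,\nu_r$, all indicators in $T$ equal one with probability at least $(4\kappa)^{-W(\mathbf B_*)}$. The other indicators are conditionally independent of these, and their sum has conditional mean at most $p\sum_{h\ge1}2^{-h}/\kappa\le1/2$. Hence the support of $\mathbf B$ equals $T$ with conditional probability at least $\frac12(4\kappa)^{-W(\mathbf B_*)}$.

*The values.* Require each $\beta_{jh}$ with $(j,h)\in T$ to be within $p^{-3}$ of the corresponding entry of $\mathbf B_*$. This has conditional probability at least $(\mathrm ep^3)^{-sr}\mathrm e^{-\|\mathbf B_*\|_1}$, where $\|\mathbf B_*\|_1\le r\sqrt{sc}\lesssim sr$. Also require $\sigma^2\in[\sigma_0^2,\sigma_0^2+p^{-3}]$. The inverse gamma density is $\gtrsim p^{-a-1}$ on $[c_0,c+1]$, so this has probability $\gtrsim p^{-a-4}$.

The product of these bounds has the claimed form. When all three conditions hold, $\|\mathbf B-\mathbf B_*\|_{\mathrm F}\le\sqrt{sr}\,p^{-3}\le p^{-2}$. Since $\|\mathbf B_*\|^2\le c\lesssim p$, for large $n$ we get

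$$\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_{\mathrm F}\le2\sqrt c\,p^{-2}+p^{-4}+p^{-5/2}\le c_0/p.\qquad\square$$

### A.2 Proofs for Section 3.1

**Proof of Lemma 3.3.** On $U$, the eigenvalues $x_j$ of $\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma-\boldsymbol\Sigma_0)\boldsymbol\Sigma_0^{-1/2}$ satisfy $\sum_jx_j^2\le p^{-2}$. As $x-\log(1+x)\le x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(\mathbb P_{\boldsymbol\Sigma},\mathbb P_{\boldsymbol\Sigma_0})=\frac n2\sum_j\{x_j-\log(1+x_j)\}\le\frac1p.$$

Put $f=\mathbb 1_G\,\Pi(F\mid\mathbf Y_{1:n})$. By Pinsker's inequality, $\mathbb E_{\boldsymbol\Sigma_0}f-p^{-1/2}\le\mathbb E_{\boldsymbol\Sigma}f$ on $U$. Integrating over $U$ and then enlarging the domain gives

$$\Pi(U)\big(\mathbb E_{\boldsymbol\Sigma_0}f-p^{-1/2}\big)\le\int\mathbb E_{\boldsymbol\Sigma}f\,\mathrm d\Pi=\int_F\mathbb P_{\boldsymbol\Sigma}(G)\,\mathrm d\Pi.$$

The equality is the definition of the posterior as a conditional probability. Finally, $\Pi(F\mid\mathbf Y_{1:n})\le f+\mathbb 1_{G^c}$. $\square$

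**Proof of Lemma 3.4.** The column space $V$ of $\mathbf B_0$ has dimension $k<p$. Fix a unit vector $\mathbf w\perp V$. Note that $\tau<1/4$, and put $\rho=(1-\tau)/(1+\tau)$, so that $\rho^2\ge(1-\tau)^4\ge1-\zeta/c$. Define

$$G=\left\{\frac{\mathbf w^\top\mathbf S\mathbf w}{\mathbf u^\top\mathbf S\mathbf u}<\rho\ \text{ for all unit vectors }\mathbf u\in V\right\}.$$

Call $\mathbf v$ *accurate* if $\mathbf v^\top\mathbf S\mathbf v$ lies between $1-\tau$ and $1+\tau$ times its expectation. If $\mathbf u$ and $\mathbf w$ are accurate, the ratio in $G$ lies between $\rho$ and $1/\rho$ times the corresponding population ratio.

Suppose $\mathsf K^+(\mathbf B)<k$. The equation $\mathbf B^\top\mathbf u=\mathbf 0$ imposes fewer than $k$ constraints, so it has a unit solution $\mathbf u\in V$. Then $\mathbf u^\top\boldsymbol\Sigma\mathbf u=\sigma^2\le\mathbf w^\top\boldsymbol\Sigma\mathbf w$, so the population ratio is at least one. On $G$, one of the two nonrandom vectors $\mathbf u,\mathbf w$ must therefore be inaccurate. Now (A.1) gives the second bound.

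Under $\boldsymbol\Sigma_0$, every unit $\mathbf u\in V$ satisfies $\sigma_0^2+\zeta<\mathbf u^\top\boldsymbol\Sigma_0\mathbf u\le c$, while $\mathbf w^\top\boldsymbol\Sigma_0\mathbf w=\sigma_0^2$. The population ratio is thus less than $1-\zeta/c\le\rho^2$. Hence $G$ holds if all vectors in $V+\mathbb R\mathbf w$ are accurate.

Let the columns of $\mathbf R$ be a basis of this space with $\mathbf R^\top\boldsymbol\Sigma_0\mathbf R=\mathbf I_{k+1}$. All its vectors are accurate if $\|\mathbf R^\top\mathbf S\mathbf R-\mathbf I\|_{\mathrm F}\le\tau$. The vectors $\mathbf R^\top\mathbf Y_i$ are standard normal, so

$$\mathbb E_{\boldsymbol\Sigma_0}\|\mathbf R^\top\mathbf S\mathbf R-\mathbf I\|_{\mathrm F}^2=\frac{(k+1)(k+2)}n\le\frac{6k^2}n.$$

Markov's inequality gives the first bound. $\square$

**Proof of Theorem 3.1.** Take $A_0=C_1+4+\delta$. Since $W(\mathbf B_0)\le sk^2$ and $4\kappa\le p^{3+\delta}$, Lemma 2.2 and (3.1) give

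$$\Pi(U)\ge\alpha^kp^{-(A_0-1)sk^2}\ge p\,\alpha^{k+1}.$$

Let $F=\{\mathsf K^+(\mathbf B)\ne k\}$ and take $G$ from Lemma 3.4. By (3.1), $n\tau^2\ge25k\log(1/\alpha)\ge25k^2\log p$. Hence $\mathbb P_{\boldsymbol\Sigma_0}(G^c)\le1/\log p$ and, by Lemma 2.1,

$$\int_F\mathbb P_{\boldsymbol\Sigma}(G)\,\mathrm d\Pi\le\Pi(\mathsf K^+(\mathbf B)>k)+4\alpha^{3k}\le5\alpha^{k+1}.$$

Lemma 3.3 now bounds the supremum in (3.2) by $p^{-1/2}+1/\log p+5/p\to0$. $\square$

### A.3 Proofs for Section 3.2

**Proof of Lemma 3.7.** For $l\le r$, let $M_l=|\{(j,h)\in T:h\ge l\}|$. Then $1\le M_l\le N$ and $\sum_lM_l=\sum_{(j,h)\in T}h$. The probability equals $\mathbb E\prod_{(j,h)\in T}\theta_h=\prod_{l\le r}\mathbb E\nu_l^{M_l}$, and

$$\mathbb E\nu_l^{M}=\prod_{i=0}^{M-1}\frac{\alpha+i}{\alpha+\kappa+1+i}\le\alpha(N/\kappa)^M\qquad(1\le M\le N).\qquad\square$$

**Proof of Theorem 3.5.** Put $m=k+1$, $t=\lfloor s/3\rfloor\ge s/5$ and $d=tm$. In this proof, implied constants may depend on $s$ and $k$, but not on $n$ or $A$.

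*Step 1: the true covariance matrix.* Let $\mathbf D\in\mathbb R^{d\times m}$ map $\mathbf q\in\mathbb R^m$ to its cyclic differences $(q_{i+1}-q_i)/(2\sqrt t)$, each listed $t$ times. Then $\|\mathbf D\|\le1$, the kernel of $\mathbf D$ is spanned by $\mathbf 1$, and each column has $2t$ nonzero entries. Moreover, $\|\mathbf D\mathbf q\|_0$ is $t$ times the number of jumps of $\mathbf q$ around the cycle.

The $d\times k$ matrices $\mathbf H$ with $\mathbf H\mathbf H^\top=\mathbf D\mathbf D^\top$ are exactly the matrices $\mathbf D\mathbf Q$, where the columns of $\mathbf Q$ form an orthonormal basis of $\mathbf 1^\perp$. Indeed, each such $\mathbf D\mathbf Q$ is a solution, and any two solutions differ by an orthogonal matrix on the right.

The Helmert basis consists of the normalized vectors $(1,\dots,1,-h,0,\dots,0)$ with $h$ leading ones, $h\in[k]$. Each has at most three jumps. For this basis, let $\mathbf B_0$ be $\mathbf D\mathbf Q$ padded with zero rows, so $\mathbf B_0\in\mathcal B(p,k,s)$. With $\sigma_0^2=c_0+1$ and $\zeta=\lambda_k(\mathbf D\mathbf D^\top)/2$, we obtain $\boldsymbol\Sigma_0\in\mathcal C^\star(p,k,s,c,\zeta)$.

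We apply Lemma 2.2 to the other factorization, $\mathbf B_*=\mathbf D$. It has $r=k+1$ and $W(\mathbf D)=t(k+1)(k+2)$, so

$$\Pi(U)\gtrsim\alpha^{k+1}\kappa^{-t(k+1)(k+2)}p^{-2C_1sk}. \tag{A.2}$$

Here $C_1$ does not depend on $s$ or $k$, because $c/s\le c_0+2$.

*Step 2: factorizations with $k$ columns are less sparse.* A nonzero vector in $\mathbf 1^\perp$ has at least two jumps. If it has exactly two, it is a multiple of $\mathbf 1_I-(|I|/m)\mathbf 1$ for an arc $I$ with $0<|I|<m$. For two such arcs $I,J$, the inner product of these vectors is

$$|I\cap J|-|I||J|/m,$$

which is nonzero because $m$ is prime. An orthonormal basis of $\mathbf 1^\perp$ thus contains at most one vector with two jumps. Consequently, every $\mathbf H$ in Step 1 has at most one column with fewer than $3t$ nonzero entries.

Let $\mathcal H$ be the event that at least $k-1$ columns of $\mathbf B$ each have at least $3t$ nonzero entries in the first $d$ rows. Use the subscript $[d]$ for the leading $d\times d$ block. We claim that there is $\varepsilon>0$, independent of $n$, such that

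$$\mathsf K^+(\mathbf B)=k\ \text{ and }\ \mathbf B\notin\mathcal H\quad\Longrightarrow\quad\|(\boldsymbol\Sigma-\boldsymbol\Sigma_0)_{[d]}\|>\varepsilon. \tag{A.3}$$

Otherwise there are $\sigma_i^2>0$ and $\mathbf H_i\in\mathbb R^{d\times k}$, each with at least two columns having fewer than $3t$ nonzero entries, such that

$$\mathbf H_i\mathbf H_i^\top+\sigma_i^2\mathbf I\to\mathbf D\mathbf D^\top+\sigma_0^2\mathbf I.$$

The sequence $(\mathbf H_i,\sigma_i^2)$ is bounded, so it has a limit point $(\mathbf H,\sigma^2)$, and $\mathbf H$ still has two such columns. Since $d>k$, comparing smallest eigenvalues gives $\sigma^2=\sigma_0^2$. Then $\mathbf H\mathbf H^\top=\mathbf D\mathbf D^\top$, a contradiction.

*Step 3: the data exclude the parameters in (A.3).* Let $G=\{\|(\mathbf S-\boldsymbol\Sigma_0)_{[d]}\|\le\varepsilon/2\}$. As $d$ is fixed, $\mathbb P_{\boldsymbol\Sigma_0}(G^c)\to0$ by the law of large numbers.

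For a parameter in (A.3), choose a unit vector $\mathbf v$ supported on $[d]$ with $\Delta:=|\mathbf v^\top(\boldsymbol\Sigma-\boldsymbol\Sigma_0)\mathbf v|>\varepsilon$. On $G$,

$$\Big|\frac{\mathbf v^\top\mathbf S\mathbf v}{\mathbf v^\top\boldsymbol\Sigma\mathbf v}-1\Big|\ge\frac{\Delta/2}{c+\Delta}\ge\frac{\varepsilon}{2(c+\varepsilon)}=:\tau_0.$$

Thus (A.1) and Lemma 3.3 give

$$\mathbb E_{\boldsymbol\Sigma_0}\big[\Pi(\mathsf K^+(\mathbf B)=k\mid\mathbf Y_{1:n})\big]\le o(1)+\frac{2\mathrm e^{-n\tau_0^2/8}}{\Pi(U)}+\frac{\Pi(\mathcal H)}{\Pi(U)}. \tag{A.4}$$

For $A\le k^2/(100s)$, (A.2) bounds $\Pi(U)$ below by a fixed power of $p=n+1$. The middle term therefore tends to zero uniformly in $A$.

*Step 4: the prior excludes $\mathcal H$.* Take a union bound over the column indices $h_1<\dots<h_{k-1}$ and over $3t$ of the first $d$ rows in each of these columns. Since $h_i\ge i$, Lemma 3.7 with $N=3t(k-1)$ gives

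$$\Pi(\mathcal H)\le\binom d{3t}^{k-1}\alpha^{k-1}\prod_{i=1}^{k-1}\sum_{h\ge i}(N/\kappa)^{3th}\lesssim\alpha^{k-1}\kappa^{-3tk(k-1)/2}.$$

Set $k_*=\max\{19,100C_1\}$. For $k\ge19$,

$$\tfrac32tk(k-1)-t(k+1)(k+2)=\tfrac t2(k^2-9k-4)\ge\frac{tk^2}4\ge\frac{sk^2}{20}.$$

Using (A.2) and $\kappa\ge p$, and then $A\le k^2/(100s)$ and $k\ge100C_1$, we obtain

$$\frac{\Pi(\mathcal H)}{\Pi(U)}\lesssim p^{\,2As^2+2C_1sk-sk^2/20}\le p^{-sk^2/100}\to0.$$

Together with (A.4), this proves (3.3). $\square$

**Proof of Corollary 3.6.** Let $\zeta^{(j)}\in(0,1)$ be the eigengap supplied by Theorem 3.5 for the $j$-th pair. Choose $n_1<n_2<\cdots$ so that, for all $n\ge n_j$, the $j$-th example is defined, $k^{(j)}<p/2$, the supremum in (3.3) is at most $1/j$, and

$$c\sqrt{(s^{(j)})^2k^{(j)}\log p/n}<\zeta^{(j)}/j.$$

Use the $j$-th example for $n_j\le n<n_{j+1}$. The display gives (A2), and it gives (A5) eventually for every $C_0$. Assumptions (A1), (A3) and (A4) hold by construction. Every fixed $A$ is eventually at most $(k^{(j)})^2/(100s^{(j)})$, which proves the second assertion. $\square$
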